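\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\oy}{\overline{Y}}
\newcommand{\KK}{\mathcal{K}^\Lambda}
\newcommand{\HH}{\mathcal{H}^{d-1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\inte}{int}

\title{Periodic semi-discrete optimal transport:\\
A short proof of the Hessian formula by mass exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bourne, Pearce and Roper on the first and second derivatives of the Kantorovich function in periodic semi-discrete optimal transport. We overlay two nearby Laguerre tessellations and measure the mass that passes from one cell to another. One application of Fubini's theorem and dominated convergence then gives the existence of the Hessian, its entries and its continuity. The regularity theory for the non-periodic problem is not used.
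\end{abstract}

\section{Introduction}

Laguerre tessellations with cells of prescribed volumes are a standard model of the grains in a metal, and they can be computed by maximising a concave function of the weights \cite{AHA,BKRS}. To do this with the damped Newton method of Kitagawa, M\'erigot and Thibert \cite{KMT}, one needs the Hessian of that function. For periodic domains the Hessian was obtained by Bourne, Pearce and Roper \cite[Theorem 2.5]{BPR}. They unfold the periodic tessellation, show that the set of relevant seeds is locally constant, and apply the chain rule to the non-periodic regularity theorem of \cite[Theorems 1.3 \& 4.1]{KMT} and \cite[Theorem 45]{MT}.

Most of the work is contained in that non-periodic theorem. Its proofs, which are designed for general smooth costs, have two stages. First the masses of the cells are differentiated, using the coarea formula \cite{KMT,MT} or a flow \cite{GKL}. Then the resulting integrals over moving faces are shown to be continuous. For the quadratic cost, an elementary computation of the partial derivatives is given in \cite[Proposition 2.4]{GLSY}. For the uniform density on a cubic torus, Feng \cite[Lemma 2.1]{Feng} recently gave a brief direct derivation. It takes as evident that volume changes at the rate `normal speed times face area' and that the areas of the moving faces are continuous. These are the facts that need proof in the setting of \cite{BPR}, where the density may jump at the boundary of a convex set.

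In this paper we replace the two stages by a single limit. The mass that belongs to one cell for a weight vector $v$, and to another cell for a weight vector $v'$, lies in a thin slab. We expand this mass as \emph{both} $v$ and $v'$ tend to $w$. Because both vectors move, the expansion gives the continuity of the Hessian along with its existence. Periodicity requires no extra argument, since two copies of the same seed exchange no mass.

Several ingredients are borrowed. The closest precedent for the expansion is the work of Sadhu, Goldfeld and Kato \cite[Theorem 1]{SGK} on statistical inference. They find the directional derivative, in both weight vectors, of the $s$-th power of the $L^s$ distance between two non-periodic transport maps, which is a weighted sum of the exchanged masses. Their assumptions on the domain differ from ours. The unfolding is taken from \cite{BPR} and the argument for the gradient from \cite{AHA} and \cite[Section 2]{KMT}. That cells of positive volume have non-degenerate faces is also observed in \cite[Section 2.3]{GKL}. A two-point expansion of the kind we use is known as a strict, or strong, derivative \cite{Nijenhuis}. We prove all of these facts in the form in which we need them.

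\paragraph{Outline of the paper}
Sections \ref{subsec:notation} and \ref{subsec:OT} set up the problem, and Section \ref{subsec:reg} contains the proof. Section \ref{section:Newton} records a consequence for the damped Newton method and is not needed for the main theorem.

\paragraph{Summary of main contributions}
\begin{itemize}[leftmargin=*]
\item Theorem \ref{thm:main}: We prove \cite[Theorem 2.5]{BPR} in full from first principles, under a slightly weaker hypothesis. The proof needs no coarea formula, flow or transversality estimate, and no separate study of the continuity of face integrals.
\item Corollary \ref{cor:torus}: For a continuous density on any flat torus, we deduce that the Kantorovich function is $C^2$ wherever the periodic cells have positive mass.
\end{itemize}

\section{Periodic semi-discrete optimal transport}

\subsection{Notation}
\label{subsec:notation}

The setting is that of \cite{BPR}. We write $|\cdot|$ for the Euclidean norm and $t^+=\max\{t,0\}$.

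\paragraph{Periodic domain and transport cost}
Let $d\ge2$ and $1\le k\le d$, and let $\Lambda$ be the group generated by $k$ linearly independent vectors of $\RR^d$. We write $y\sim z$ when $y-z\in\Lambda$. The domain and the cost are
\[
V=\{x\in\RR^d : |x|\le|x-u| \;\; \forall\, u\in\Lambda\},
\qquad
|x-y|_\Lambda^2=\min_{u\in\Lambda}|x-y-u|^2 .
\]

\paragraph{Source measure}
Let $X\subseteq V$ be compact and convex. The measure $\mu$ is supported in $X$ and has a Lebesgue density $\rho\ge 0$ whose restriction to $X$ is continuous. We take $\rho=0$ at every point outside $X$.

\paragraph{Target measure}
The seeds $y_1,\dots,y_n$ are distinct points of $\inte V$. They carry positive masses $m=(m_1,\dots,m_n)$ with sum $\mu(V)$. A point of $\inte V$ has strictly smaller norm than its other $\Lambda$-translates, so $y_i\not\sim y_j$ for $i\ne j$. Hence each element $y$ of
\[
\oy=\{y_1,\dots,y_n\}+\Lambda
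\]
satisfies $y\sim y_i$ for exactly one $i$. For any vector $w\in\RR^n$ we then put $w_y=w_i$.

\paragraph{Laguerre tessellations}
Let $p_y(x,w)=|x-y|^2-w_y$. The periodic Laguerre cells, and the ordinary cells of a set $\Omega\subseteq\RR^d$ with seeds $y\in Z\subseteq\oy$, are
\begin{align*}
L_i^\Lambda(w)&=\{x\in V : |x-y_i|_\Lambda^2-w_i\le|x-y_j|_\Lambda^2-w_j \;\;\forall\, j\},\\
L_y(w;\Omega,Z)&=\{x\in\Omega : p_y(x,w)\le p_z(x,w)\;\;\forall\, z\in Z\}.
\end{align*}
We work with the cells $C_y(w):=L_y(w;X,\oy)$. They cover $X$, because bounded sets contain only finitely many points of $\oy$. For $y\ne z$ the function $p_z-p_y$ is affine in $x$ with gradient $2(y-z)$. So the cells are compact and convex, and $C_y(w)$ and $C_z(w)$ lie on opposite sides of the hyperplane
\[
H_{yz}(w)=\{x\in\RR^d : p_y(x,w)=p_z(x,w)\}.
\]
In particular their common face $F_{yz}(w):=C_y(w)\cap C_z(w)\subset H_{yz}(w)$ has zero volume. Set
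\[
a_{yz}(w)=a_{zy}(w)=\int_{F_{yz}(w)}\frac{\rho}{2|y-z|}\,\dd\HH .
\]

\subsection{The optimal transport problem}
\label{subsec:OT}

The dual transport problem is to maximise the Kantorovich function
\[
\KK(w)=m\cdot w+\sum_{i=1}^n\int_{L_i^\Lambda(w)}\big(|x-y_i|_\Lambda^2-w_i\big)\,\dd\mu(x),
\qquad w\in\RR^n.
\]
The $i$-th integrand is $\min_{y\sim y_i}p_y(x,w)$. Therefore $L_i^\Lambda(w)\cap X=\bigcup_{y\sim y_i}C_y(w)$, and on this set the integrand equals $\min_{y\in\oy}p_y(x,w)$. It follows that
\begin{equation}
\label{eq:K}
\KK(w)=m\cdot w+\int_X\min_{y\in\oy}p_y(x,w)\,\dd\mu(x),
\end{equation}
and that the mass of $L_i^\Lambda(w)$ is
\begin{equation}
\label{eq:G}
G_i(w):=\sum_{y\sim y_i}\mu\big(C_y(w)\big).
\end{equation}

\subsection{Regularity of the Kantorovich function}
\label{subsec:reg}

We begin with two geometric observations. Then we compute the exchanged mass in Lemma \ref{lem:exchange} and read off the theorem.

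\begin{definition}
A weight vector $w$ is \emph{regular} if every non-empty cell $C_y(w)$, $y\in\oy$, has non-empty interior. Let $W$ be the set of regular weight vectors. For $x\in\RR^d$, let
\[
I(x,w)=\{y\in\oy : x\in C_y(w)\}.
\]
This set is non-empty exactly when $x\in X$.
\end{definition}

\begin{lemma}
\label{lem:stable}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item As $w$ ranges over a bounded set, only finitely many $y\in\oy$ ever have $C_y(w)\neq\emptyset$.
\item $I(x',v)\subseteq I(x,w)$ for all $(x',v)$ sufficiently close to $(x,w)$.
\item $W$ is open.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $x\in C_y(w)$, then $|x-y|^2\le|x-y_1|^2+w_y-w_1$. Since $X$ is bounded, this bounds $|y|$. From now on, therefore, only finitely many seeds need be considered.

(ii) For each $y$ the set $\Gamma_y=\{(x,w):x\in C_y(w)\}$ is closed, so the condition $y\notin I(x,w)$ is open.

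(iii) Let $w\in W$. An empty cell $C_y(w)$ stays empty near $w$ because $\Gamma_y$ is closed and $X$ is compact. A non-empty cell $C_y(w)$ has an interior point $x$. This point lies in $\inte X$ and on no $H_{yz}(w)$, so $I(x,w)=\{y\}$. By (ii), $C_y(v)$ contains a ball around $x$ for all $v$ near $w$.
\end{proof}

\begin{lemma}
\label{lem:face}
Let $w\in W$ and $y\ne z$, and let $\xi$ be an interior point of $F_{yz}(w)$ relative to $H_{yz}(w)$. Then $\xi\in\inte X$ and $I(\xi,w)=\{y,z\}$.
\end{lemma}

\begin{proof}
The face contains a $(d-1)$-dimensional disc centred at $\xi$. Each of $C_y(w)$ and $C_z(w)$ has an interior point, and contains the cone joining that point to the disc. The two apexes lie strictly on opposite sides of $H_{yz}(w)$, so the two cones together contain a ball $B$ around $\xi$. Thus $B\subseteq C_y(w)\cup C_z(w)\subseteq X$. A third cell containing $\xi$ would be convex with non-empty interior, so it would meet $B$ in a set of positive volume. This is impossible because distinct cells overlap in zero volume.
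\end{proof}

\begin{lemma}[Mass exchange]
\label{lem:exchange}
Fix $w\in\RR^n$ and distinct $y,z\in\oy$. For $v,v'\in\RR^n$ put $h=v'-v$ and
\[
E_{yz}=C_y(v)\cap C_z(v').
\]
Then $\mu(E_{yz})=O(|h|)$. If $w\in W$, then
\begin{equation}
\label{eq:exchange}
\mu(E_{yz})=a_{yz}(w)\,(h_z-h_y)^+ + o(|h|)
\qquad\text{as } (v,v')\to(w,w).
\end{equation}
\end{lemma}

\begin{proof}
Write $H=H_{yz}(w)$ and $F=F_{yz}(w)$. Apart from points of the two hyperplanes $H_{yz}(v)$ and $H_{yz}(v')$, the set $E_{yz}$ lies in the open slab
\begin{align}
\label{eq:slab}
S&=\{x\in\RR^d : p_y(x,v)<p_z(x,v),\;\; p_z(x,v')<p_y(x,v')\}\\
\nonumber
&=\{x\in\RR^d : 0<p_z(x,v)-p_y(x,v)<h_z-h_y\}.
\end{align}
If $h_z\le h_y$, then $S$ is empty and $\mu(E_{yz})=0$, in agreement with both claims. So assume that $h_z>h_y$. Then $S$ is parallel to $H$ and has width $(h_z-h_y)/(2|y-z|)$. For $\xi\in H$, the line through $\xi$ normal to $H$ meets $S$ in a segment $S_\xi$. Let $f(\xi)$ be the mean value of $\rho\mathbf 1_{E_{yz}}$ on $S_\xi$. By Fubini's theorem,
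\begin{equation}
\label{eq:Fubini}
\mu(E_{yz})=\frac{h_z-h_y}{2|y-z|}\int_H f\,\dd\HH .
\end{equation}
For all $v,v'$, the function $f$ is bounded by $\max_X\rho$ and vanishes outside the orthogonal projection of $X$ onto $H$. This proves that $\mu(E_{yz})=O(|h|)$.

Now let $w\in W$ and $(v,v')\to(w,w)$. The endpoints of $S_\xi$ lie on $H_{yz}(v)$ and $H_{yz}(v')$, so $S_\xi$ shrinks to $\xi$. We consider two cases.
\begin{itemize}[leftmargin=*]
\item Suppose that $\xi\notin F$, so that $y$ or $z$ is missing from $I(\xi,w)$. By Lemma \ref{lem:stable}(ii), eventually $S_\xi$ misses $C_y(v)$ or $C_z(v')$, and $f(\xi)=0$.
\item Suppose that $\xi$ is interior to $F$ relative to $H$. By Lemmas \ref{lem:face} and \ref{lem:stable}(ii), eventually $I(x,v)$ and $I(x,v')$ are non-empty subsets of $\{y,z\}$ for all $x\in S_\xi$. The inequalities in \eqref{eq:slab} exclude $z$ from the first set and $y$ from the second. Hence $S_\xi\subseteq E_{yz}$, and $f(\xi)\to\rho(\xi)$.
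\end{itemize}
The remaining points form the boundary in $H$ of the convex set $F$, which is $\HH$-null. By dominated convergence $\int_H f\,\dd\HH\to\int_F\rho\,\dd\HH$, and \eqref{eq:Fubini} becomes \eqref{eq:exchange}.
\end{proof}

The following statement contains \cite[Theorem 2.5]{BPR}, whose hypothesis for the second derivatives is \eqref{eq:BPR}.

\begin{theorem}
\label{thm:main}
The function $\KK$ is concave, belongs to $C^1(\RR^n)$, and satisfies
\[
\frac{\partial\KK}{\partial w_i}(w)=m_i-\mu\big(L_i^\Lambda(w)\big).
\]
On the open set $W$ it is of class $C^2$, with
\begin{align}
\label{eq:offdiag}
\frac{\partial^2\KK}{\partial w_i\partial w_j}(w)
&=\sum_{\substack{y\sim y_i\\ z\sim y_j}}
\int_{L_y(w;V,\oy)\cap L_z(w;V,\oy)}\frac{\rho}{2|y-z|}\,\dd\HH
\qquad(i\ne j),\\
\label{eq:diag}
\frac{\partial^2\KK}{\partial w_i^2}(w)
&=-\sum_{j\ne i}\frac{\partial^2\KK}{\partial w_i\partial w_j}(w).
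\end{align}
The set $W$ contains every $w$ such that
\begin{equation}
\label{eq:BPR}
\mu\big(L_y(w;V,\tilde Y)\big)>0\quad\forall\,y\in\tilde Y,
\qquad\text{where }\tilde Y=\{y\in\oy : L_y(w;V,\oy)\ne\emptyset\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $v$, $v'$, $h$ and $E_{yz}$ be as in Lemma \ref{lem:exchange}. Each of the two tessellations partitions $X$ up to a null set. So the change in the mass of a cell is what it gains minus what it loses:
\begin{equation}
\label{eq:balance}
\mu\big(C_y(v')\big)-\mu\big(C_y(v)\big)=\sum_{z\ne y}\big[\mu(E_{zy})-\mu(E_{yz})\big].
\end{equation}
For $v,v'$ in a bounded set, all our sums run over a fixed finite set of seeds, by Lemma \ref{lem:stable}(i).

\smallskip
Step 1: The gradient. By \eqref{eq:balance} and the bound $\mu(E_{yz})=O(|h|)$, the map $G=(G_1,\dots,G_n)$ is continuous. For $x\in C_y(v)$ we have
\[
\min_{z}p_z(x,v')\le p_y(x,v')=\min_z p_z(x,v)-h_y .
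\]
Integrating and using \eqref{eq:K} gives the upper bound below, and swapping $v$ and $v'$ gives the lower bound:
\[
\big(m-G(v')\big)\cdot h\;\le\;\KK(v')-\KK(v)\;\le\;\big(m-G(v)\big)\cdot h .
\]
Hence $\KK\in C^1(\RR^n)$ and $\nabla\KK=m-G$. The upper bound says that $\KK$ lies below its tangent planes, so it is concave.

\smallskip
Step 2: The Hessian. Let $w\in W$. Insert \eqref{eq:exchange} into \eqref{eq:balance}, use $t^+-(-t)^+=t$, and sum over $y\sim y_i$. The terms with $z\sim y$ vanish because $h_z=h_y$. This leaves
\begin{equation}
\label{eq:strict}
G_i(v')-G_i(v)=\sum_{j\ne i}\Bigg(\sum_{\substack{y\sim y_i\\ z\sim y_j}}a_{yz}(w)\Bigg)(h_i-h_j)+o(|h|)
\qquad\text{as }(v,v')\to(w,w).
\end{equation}
Taking $v=w$ shows that $G$ is differentiable at every $w\in W$. Since $D^2\KK=-DG$ and $\rho$ vanishes outside $X$, it also gives \eqref{eq:offdiag} and \eqref{eq:diag}.

Given $\varepsilon>0$, \eqref{eq:strict} provides an open ball $U\subseteq W$ around $w$ such that
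\[
|G(v')-G(v)-DG(w)(v'-v)|\le\varepsilon|v'-v|\qquad\forall\,v,v'\in U .
\]
Letting $v'\to v$ along each direction gives $\|DG(v)-DG(w)\|\le\varepsilon$ for all $v\in U$, in the operator norm. Thus $\KK\in C^2(W)$.

\smallskip
Step 3: Condition \eqref{eq:BPR}. At each $x\in V$ the minimum of $p_z(x,w)$ over $z\in\oy$ is attained in $\tilde Y$. So $L_y(w;V,\tilde Y)=L_y(w;V,\oy)$ for $y\in\tilde Y$. If $C_y(w)\ne\emptyset$, then $y\in\tilde Y$, and \eqref{eq:BPR} says that $\mu(C_y(w))>0$. A convex set of positive volume has non-empty interior, so $w\in W$.
\end{proof}

\section{A consequence for the damped Newton method}
\label{section:Newton}

The line search in the damped Newton method \cite{KMT,BPR} keeps the masses of the periodic cells positive. This does not guarantee \eqref{eq:BPR}, because the cell of a periodic copy of a seed may touch $V$ without entering it. On a torus, such contacts can be removed by translating the fundamental domain. For the uniform density on a cubic torus, the conclusion below is stated in \cite[Lemma 2.1]{Feng}.

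\begin{corollary}
\label{cor:torus}
Let $k=d$ and $X=V$, and suppose that $\rho|_V$ extends to a continuous $\Lambda$-periodic function $\rho_\Lambda$. If $\mu(L_i^\Lambda(w))>0$ for all $i$, then $\KK$ is of class $C^2$ near $w$. For almost every $b\in\RR^d$, its Hessian at $w$ is given by \eqref{eq:offdiag} and \eqref{eq:diag} with $V+b$ and $\rho_\Lambda$ in place of $V$ and $\rho$.
\end{corollary}

\begin{proof}
The convex sets $P_y=L_y(w;\RR^d,\oy)$ satisfy $P_{y+u}=P_y+u$ for $u\in\Lambda$, so by hypothesis they all have non-empty interior. Almost every $b$ avoids the boundaries of the countably many convex sets $P_y-V=\{x-x':x\in P_y,\ x'\in V\}$. Fix such a $b$. If $P_y$ meets $V+b$, then
\[
b\in\inte(P_y-V)=\inte P_y-\inte V,
\]
since the relative interior of a sum of convex sets is the sum of their relative interiors \cite[Corollary 6.6.2]{Rockafellar}. So the interiors of $P_y$ and $V+b$ meet. This means that $w$ is regular for the set $V+b$.

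By periodicity, the right-hand side of \eqref{eq:K} is unchanged when $X$ and $\rho$ are replaced by $V+b$ and $\rho_\Lambda\mathbf 1_{V+b}$. The lemmas and Steps 1 and 2 above rely on \eqref{eq:K} and \eqref{eq:G} but never on the inclusion $X\subseteq V$, so they apply to these new data.
\end{proof}

\begin{example}
The translation cannot be omitted from the formula. Take $\Lambda=\ZZ^2$, $\rho=1$ on $X=V=[-\frac12,\frac12]^2$, $y_1=(-\frac14,0)$ and $y_2=(\frac14,0)$. For $w$ near $0$ the periodic cells are vertical strips and $G_1(w)=\frac12+2(w_1-w_2)$, so $\partial^2\KK/\partial w_1\partial w_2=2$. The vector $w=0$ is not regular, and there the sum in \eqref{eq:offdiag} equals $3$, because it counts the two vertical sides of $V$ as different faces. After a generic translation of $V$ the sum equals $2$.
\end{example}

\end{document}
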